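# A Metropolis-Hastings Sampler for Subtrees of Nearly Linear Size in Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix $r\ge3$ and $b\ge1$, and let $k\le n/(\log n)^{300}$. We construct an independent Metropolis-Hastings chain whose output at equilibrium is a uniform $k$-edge subtree of an $r$-regular graph on $n$ vertices. For a random $r$-regular graph, with probability tending to one as $n\to\infty$, each step takes expected polynomial time, and after $m$ steps from any tree the total variation distance to the uniform law is at most $(2/3)^m+n^{-b}$.

On these graphs, the bound of Eid, Mamitsuka and Wicker for their independent sampler is polynomial only for $k=O(\sqrt{\log n})$, and rejection sampling from the universal cover is polynomial only for $k=O(\sqrt{n\log n})$.

*Keywords*: subtree sampling, random regular graph, Metropolis-Hastings, cluster expansion.

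## 1. Definitions

Let $G$ be a simple $r$-regular graph on $n$ vertices, with $r\ge3$ fixed and $n$ large. Implicit constants may depend on $r$. The target $\pi$ is the uniform law on the subtrees of $G$ with $k$ edges, not necessarily induced. We write $\|\cdot\|$ for total variation distance, and running times count arithmetic operations. Throughout,
$$1\le k\le \frac n{(\log n)^{300}},\qquad L=2\lceil\log^2n\rceil,\qquad B=\log^7n,\qquad \rho=B^{-40},$$
so that $2(k+1)/n\le\rho$. All estimates are uniform in $k$.

Let $\mathbb T$ be the infinite $r$-regular tree with root $o$. Its vertices are called *nodes*. A *shape* is a $k$-edge subtree of $\mathbb T$ containing $o$, and $\mathcal T_k$ is the set of shapes. Lagrange inversion gives
$$|\mathcal T_k|=\frac rk\binom{(r-1)(k+1)}{k-1}.$$
The *hull* of a set of nodes is the smallest subtree containing it. A tree is *thin* if each of its balls of radius $17L$ has at most $B$ nodes.

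An *immersion* of a tree $t$ is a homomorphism $t\to G$ that is injective on the neighbours of each node. The number of immersions depends on $G$ only through $n$ and $r$. We denote a uniform immersion by $\varphi$ and put
$$p_G(t)=P(\varphi\text{ is injective}).$$
The restriction of $\varphi$ to a subtree is again uniform. In particular, each $\varphi(u)$ is uniform, and paths are mapped to non-backtracking random walks.

One may realize $\varphi$ by restricting a uniform covering map $\Phi:\mathbb T\to G$. A subtree through $\Phi(o)$ has exactly one lift through $o$. Hence, for every $k$-edge subtree $T$,
$$\frac1{|\mathcal T_k|}\sum_{t\in\mathcal T_k}P(\varphi\text{ is injective with image }T)=\frac{k+1}{n|\mathcal T_k|}.\tag{1}$$

The *configuration model* matches $rn$ half-edges uniformly. Its probability of being simple tends to $e^{-(r^2-1)/4}$, and conditioned on being simple it is the random $r$-regular graph (Bollobás 2001). Define $p_G(t)$ for multigraphs through covering maps. Revealing the edges one at a time shows that, for every shape, its mean in this model is
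$$\bar p=\prod_{j=1}^k\frac{r(n-j)}{rn-2j+1}=e^{-\Theta(k^2/n)}.\tag{2}$$

A simple $r$-regular graph is *good* if it satisfies two conditions.

- **(G1)** All adjacency eigenvalues except the first have modulus at most $r-\gamma$.
- **(G2)** For $1\le d\le L$, a non-backtracking walk of $d$ steps from a uniform vertex ends at its starting point with probability at most $B^2/n$.

The constant $\gamma=\gamma(r)>0$ is chosen in Lemma 8. The earlier lemmas hold for any fixed $\gamma$.

## 2. Literature review

Eid, Mamitsuka, and Wicker (2019) proposed two chains for $\pi$. Their Theorems 1 and 2 concern an independent sampler on random regular graphs, and the bounds require at least $nr^{k^2/2-O(k)}$ steps. Their Theorem 3 concerns a chain that moves leaves. Its bound involves the number of subtrees through a vertex, which is exponential in $k$ on these graphs. Fredes and Marckert (2023) ask for efficient samplers of $\pi$ and study further chains by simulation.

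Methods for arbitrary graphs also have exponential dependence on $k$. Colour coding (Alon, Yuster, and Zwick 1995) costs $2^{O(k)}n^{O(1)}$. Bressan (2021) samples connected induced subgraphs with a factor $k^{O(k)}$. Panolan, Saurabh, Zehavi, and Xue (2026) approximately count the copies of a given tree with a factor $(2+\eta)^k$.

Regular graphs admit a better elementary method: by (1), one can draw a shape and an immersion until the immersion is injective. By (2), on random regular graphs this stops being polynomial once $k\gg\sqrt{n\log n}$. We know of no earlier polynomial guarantee in the range $n^{1/2+\varepsilon}\le k\le n^{1-\varepsilon}$.

Our main result, Theorem 1, gives polynomial time for all $k\le n/(\log n)^{300}$, with high probability over a random $r$-regular graph of fixed degree $r\ge3$. A free immersion may have very many collisions in this range, but we show that they form small clusters. This lets us estimate the weight of the unbuilt part of a tree and use the estimate to guide its growth.

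Several ingredients come from earlier work.

- The growth process is a form of pruning and enrichment (Aldous and Vazirani 1994; Grassberger 1997), placed inside a particle Metropolis-Hastings chain (Andrieu, Doucet, and Holenstein 2010). That rough counts suffice for sampling goes back to Sinclair and Jerrum (1989).
- The induction on ratios of partition functions is Dobrushin's; see Scott and Sokal (2005). Cluster expansions are used algorithmically by Helmuth, Perkins, and Regts (2020), and randomly sampled trees of polymers appear in the preprint arXiv:2612.49441.
- Well-separated witnesses come from work on the local lemma (Alon 1991), and our blocks are the usual cover showing that trees have asymptotic dimension at most one (Bell and Dranishnikov 2008).
- Section 3.4 uses the planting method; see Achlioptas and Coja-Oghlan (2008).

## 3. Sampling method

A state of the chain is a pair $(T,w)$, consisting of a subtree and a positive weight. At each step Algorithm 1 draws a candidate $(T^*,w^*)$ independently of the past, and the chain moves to it with probability
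$$\frac{w^*}{w}\wedge1.$$
Candidates of weight zero are rejected. We write $M_x^m$ for the law of the tree after $m$ steps from $(x,1)$.

### 3.1. The proposal

Let $t$ be a thin shape. Its layer $j$ consists of the nodes with depth in $[4Lj,4L(j+1))$. Layer $0$ is one *block*. For $j\ge1$, two nodes of layer $j$ lie in the same block if they have the same ancestor at depth $4L(j-1)$. Colour each block by the parity of its layer. Blocks have diameter less than $16L$, and distinct blocks of one colour are at distance greater than $4L$.

Two blocks are *adjacent* if their distance is at most $L$. For a set $S$ of blocks, $S^+$ consists of $S$ and all blocks adjacent to a member of $S$. By thinness, a block has at most $B$ nodes and $|S^+|\le B|S|$.

Let $W$ be a set of at most $k+1$ vertices of $G$, and let $A$ be a set of blocks. Let $I_W(A)$ indicate that the restriction of $\varphi$ to the union of $A$ is injective and avoids $W$. Put
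$$Z_W(A)=E\,I_W(A).$$

List the nodes as $u_0=o,u_1,\dots,u_k$ in depth-first order, always visiting a child with the most descendants last. Let $t_j$ be the subtree on $u_0,\dots,u_j$, and let $A_j$ be the set of blocks at distance greater than $L$ from $t_j$. A *partial copy of level $j$* is an injective immersion $x$ of $t_j$. Define
$$\mu(x)=P(\varphi|_{t_j}=x),\qquad h(x)=Z_{x(t_j)}(A_j).$$

We call $h$ the *guide*. Section 3.3 supplies estimates $\hat h(x)\in[2^{-n},1]$, equal to $1$ at level $k$. Each is computed with independent randomness when first needed, and then stored. The empty map has level $-1$, with $\mu(\emptyset)=1$ and $\hat h(\emptyset)=\bar p$. Set $N=\lceil n^{b+1}\rceil$.

**Algorithm 1** Generate a candidate

1. Draw $t$ uniformly from $\mathcal T_k$.
2. If $t$ is not thin, draw $\varphi$. Return $(\varphi(t),1/\bar p)$ if it is injective, and weight zero otherwise.
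3. If $t$ is thin, place $N$ particles at the empty map.
4. For $j=0,\dots,k$, replace every particle by its offspring. A particle at $x$ has, at each partial copy $x'$ of level $j$ extending $x$, a number of offspring with mean
$$\frac{\mu(x')\hat h(x')}{\mu(x)\hat h(x)}.$$
These numbers are obtained by independent unbiased roundings to a neighbouring integer.
5. If $F>0$ particles remain, return the image of a uniformly chosen one, with weight $F/N$. Otherwise return weight zero.

Given $t$ and all the estimates, the expected number of particles at $x$ is $N\mu(x)\hat h(x)/\bar p$. Thus, for every shape and whatever the estimates,
$$E[w^*\mathbf 1\{T^*=T\}\mid t,\hat h]=\frac{P(\varphi\text{ is injective with image }T)}{\bar p}.\tag{3}$$

Let $\nu$ be the law of the candidate. The chain satisfies detailed balance for $\hat\pi(T,w)=w\,\nu(T,w)/Ew^*$. By (1) and (3), the tree marginal of $\hat\pi$ is exactly $\pi$.

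### 3.2. Thin shapes and near independence

**Lemma 1.** *A uniform shape can be drawn in expected polynomial time. It is thin with probability at least $1-e^{-2\log^2n}$.*

*Proof.* Perform bond percolation on $\mathbb T$ with parameter $1/(r-1)$. Every shape has $r+k(r-2)$ boundary edges, so the cluster of $o$ is uniform when conditioned to have $k$ edges. By the formula for $|\mathcal T_k|$ and Stirling's formula, this event has probability $\Omega(k^{-3/2})$. Rejection sampling, stopping each trial after $k+1$ edges, gives the first claim.

Let $D=17L$, and let $Y_j$ count the nodes at depth $j$ in the unconditioned cluster. We have $Y_1\le r$ and, for $j\ge1$ and $0\le y\le1$,
$$E[e^{yY_{j+1}}\mid Y_j]\le e^{y(1+y)Y_j}.$$
Starting from $1/(4D)$, the first $D$ iterates of $y\mapsto y(1+y)$ stay below $1/(2D)$. Hence $Ee^{Y_j/(4D)}\le e^r$ for $j\le D$. The ball of radius $D$ about $o$ therefore has more than $B$ nodes with probability at most
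$$(D+1)e^{r-B/(4D(D+1))}=e^{-\Omega(\log^3n)}.$$

View $\mathbb T$ as a Cayley graph with identity $o$. The map $(t,u)\mapsto(u^{-1}t,u^{-1})$ is a bijection on shapes with a marked node. Thus the ball about a uniform node has the same size distribution as the ball about $o$. The conditioning and a union bound over the nodes cost only a factor $O(k^{5/2})$. □

In Lemmas 2 to 7, $G$ is good and $t$ is thin.

**Lemma 2.** *(a) For distinct nodes $u,u'$ of $\mathbb T$, we have $P(\Phi(u)=\Phi(u'))\le B^2/n$.*

*(b) Let $U_1,\dots,U_q$ be nonempty sets of nodes of $t$ at pairwise distance greater than $L$. The joint law of the restrictions $\varphi|_{U_a}$ is pointwise within a factor $1\pm n^{-2}$ of the product of its marginals.*

*Proof.* Let $Q$ be the transition matrix of the non-backtracking walk on directed edges. Lubetzky and Peres (2016, Proposition 3.1) show that, for a connected $r$-regular graph, $(r-1)Q$ is unitarily similar to a block diagonal matrix with the following blocks:

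- one block $(r-1)$, and some blocks $(\pm1)$;
- for each adjacency eigenvalue $\lambda$ other than the first, a triangular $2\times2$ block whose diagonal entries are the roots of $z^2-\lambda z+r-1$ and whose off-diagonal entry has modulus less than $2(r-1)$.

Under (G1), the moduli of these roots are bounded away from $r-1$. So there is $\ell=O(\log n)$ with $Q^d(e,e')=(1\pm n^{-5})/(rn)$ for all $d\ge\ell$. Together with (G2), this proves (a).

Call a set $U$ *splittable* if its hull contains $\ell$ consecutive nodes that lie outside $U$ and have degree two in the hull. Such a stretch divides $U$ into two parts. The images of the edges entering and leaving the stretch have joint law $Q^\ell(e,e')/(rn)$. Given these images, the two sides are independent, and each depends only on its own edge. Hence the law of $\varphi|_U$ factorizes over the two parts up to $1\pm n^{-5}$.

An unsplittable set cannot be a union of two nonempty sets $X,Y$ at distance greater than $L$. Otherwise its hull contains a node $z$ at distance exactly $L/2$ from $X$, and thus at greater distance from $Y$. At distances less than $L/2$ from $z$, the hull has no leaf, and every $\ell$ consecutive nodes include a branch point. The ball of radius $L/2$ about $z$ then has at least $2^{\lfloor L/(2\ell)\rfloor}>B$ nodes, a contradiction.

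Now split $\bigcup U_a$ repeatedly. After at most $k$ splits all parts are unsplittable, so each lies in one $U_a$. The joint law is within $(1\pm n^{-5})^k$ of a product law over the $U_a$, and each marginal is within the same factor of its counterpart. Since $q\le k+1$, the total relative error is $O(k^2n^{-5})$. □

### 3.3. Computing the guide

Fix $W$ and omit it from the notation. The *groups* of a set $S$ of blocks are its components under adjacency. A block is *bad in $S$* if one of its nodes is mapped into $W$, or has the same image as another node in the union of $S$.

Join two groups of $S$ when their images meet. Let $\Psi(S)$ be the number of spanning trees of the resulting graph if every block of $S$ is bad in $S$, and let $\Psi(S)=0$ otherwise.

**Lemma 3.** *There are integers $c(S)$, depending only on $W$ and on the restriction of $\varphi$ to the union of $S$, such that for $i\in A$,*
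$$I(A)=I(A\setminus i)+\sum_{S:\ i\in S\subseteq A}c(S)\,I(A\setminus S^+).\tag{4}$$
*For $|S|=s$ we have $|c(S)|\le2^s\Psi(S)\le(2s)^s$, and $c(S)$ can be computed in time $6^sn^{O(1)}$.*

*Proof.* Impose one constraint for each block, that it be mapped injectively and outside $W$. Impose one for each pair of blocks, that their images be disjoint. Then $I(A)=\sum_J(-1)^{|J|}$, where $J$ runs over the sets of violated constraints within $A$.

The sets $J$ not involving $i$ contribute $I(A\setminus i)$. For any other $J$, consider the blocks it involves, and join two of them if they are adjacent or form a constraint of $J$. Let $S$ be the component of $i$. Then $J=J_1\cup J_2$, where $J_1$ involves exactly the blocks of $S$ and connects its groups, and $J_2$ is an arbitrary set of violated constraints within $A\setminus S^+$. This gives (4) with $c(S)=\sum_{J_1}(-1)^{|J_1|}$. This sum is empty unless every block of $S$ is bad in $S$.

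Let $C_1,\dots,C_g$ be the groups of $S$. For $S'\subseteq S$, let $\Gamma(S')$ be the intersection graph, on $g$ vertices, of the images of the sets $S'\cap C_a$. For a graph $\Gamma$, let $\chi(\Gamma)$ be the sum of $(-1)^{\text{number of edges}}$ over its connected spanning subgraphs. Inclusion-exclusion on the blocks involved gives
$$c(S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\chi(\Gamma(S'))\prod_{a=1}^gI(S'\cap C_a).$$
Here we used that the nonempty sets of violated constraints between two groups contribute $-1$ in total, if there are any.

The inequality of Penrose (1967) states that $|\chi(\Gamma)|$ is at most the number of spanning trees of $\Gamma$. Since $\Gamma(S')\subseteq\Gamma(S)$, the bound follows. Finally, decomposing an arbitrary spanning subgraph by the component of one vertex gives a recursion over vertex subsets that computes $\chi$ in time $3^gg^{O(1)}$. □

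**Lemma 4.** *Fix a block $i$ and integers $1\le g\le s$. At most $(8B)^s(k+1)^{g-1}$ sets $S\ni i$ have $s$ blocks and $g$ groups. Summing over these sets,*
$$\sum_SE\Psi(S)\le B^{5s}\rho^{g-1}\theta^j,\tag{5}$$
*where $j=\max\{0,\lceil s/4\rceil-g+1\}$ and $\theta=\min\{\rho,(|W|+sB)/n\}$. In particular,*
$$\sum_{S\ni i,\ |S|=s}E\Psi(S)\le B^{-4s}.\tag{6}$$

*Proof.* A *linkage* of $S$ is a set of $g-1$ pairs of nodes that joins its groups into a tree. Adding a spanning tree of adjacencies inside each group gives a tree on $S$, which we root at $i$.

To specify $S$ with a linkage, it suffices to give a plane tree on $s$ vertices and the type of each edge, in at most $8^s$ ways, and then to label the edges from the root outwards. An adjacency has at most $B$ choices, and a pair of nodes has at most $B(k+1)$. So there are at most $(8B)^s(k+1)^{g-1}$ sets with a linkage.

Fix one of them. We bound the probability that every pair of the linkage has equal images and every block is bad in $S$. If the groups were independent, the equalities would have probability $n^{-(g-1)}$, as one sees by removing leaf groups in turn. By Lemma 2, their probability is at most $2n^{-(g-1)}$.

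Mark the nodes of the linkage, and take a colour shared by at least $s/2$ blocks of $S$. Repeat the following $j$ times. In a fixed order, select the first block of $S$ of this colour at distance greater than $2L$ from all marked nodes. Since it is bad, it has a *witness*: a node $u$ of the block with $\varphi(u)\in W$, or such a node together with $u'\ne u$ satisfying $\varphi(u)=\varphi(u')$. Mark the nodes of the witness.

Each marked node excludes at most one block of this colour. Before each selection, at most $2(g-1)+2(j-1)<s/2$ nodes are marked. Hence all $j$ selections are possible.

Now fix a possible sequence of witnesses, and condition on the images of the nodes marked before a given one. Lemma 2 gives the following bounds.

- A single node $u$ is mapped into $W$ with probability at most $2|W|/n$.
- If $u,u'$ are within distance $L$, both are farther than $L$ from the earlier marks. They collide with probability at most $2B^2/n$.
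- Otherwise we also condition on $\varphi(u')$, and they collide with probability at most $2/n$.

Summing over the witnesses of a given block gives at most $2B^3\theta$. The selected blocks appear in increasing order, so they can be chosen in at most $2^s$ ways. The left side of (5) is therefore at most
$$(8B)^s\cdot2\rho^{g-1}\cdot2^s(2B^3\theta)^j\le B^{5s}\rho^{g-1}\theta^j.$$
Since $\rho^{g-1}\theta^j\le\rho^{s/4}=B^{-10s}$, summing over $g$ proves (6). □

Put $\omega(S)=Ec(S)$ and $R(A,i)=Z(A\setminus i)/Z(A)$. Consider arrays $y=(y(A,i))_{i\in A}$. Listing $S^+\cap A$ as $i_1,\dots,i_q$ in a fixed order, define
$$y[A,S]=\prod_{l=1}^qy(A\setminus\{i_1,\dots,i_{l-1}\},i_l),$$
$$(\mathcal Fy)(A,i)=1-\sum_{\substack{i\in S\subseteq A\\|S|\le\log n}}\omega(S)\,y[A,S].$$

**Lemma 5.** *All $Z(A)$ are positive, $1\le R(A,i)\le1+B^{-2}$, and $\|R-\mathcal FR\|_\infty\le n^{-2}$. On arrays with $\|y\|_\infty\le1+1/B$, the map $\mathcal F$ is $\frac12$-Lipschitz.*

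*Proof.* The blocks of $S$ are farther than $L$ from those of $A\setminus S^+$. By Lemma 2,
$$\big|E[c(S)I(A\setminus S^+)]-\omega(S)Z(A\setminus S^+)\big|\le n^{-2}E|c(S)|\,Z(A\setminus S^+).\tag{7}$$

We prove the bounds on $Z$ and $R$ by induction on $|A|$. The induction hypothesis gives $Z(A\setminus S^+)\le e^{|S|}Z(A\setminus i)$ whenever $i\in S$. Then (4), (6) and (7) yield
$$Z(A\setminus i)\ge Z(A)\ge Z(A\setminus i)\Big(1-2\sum_{s\ge1}(2e)^sB^{-4s}\Big)\ge\frac{Z(A\setminus i)}{1+B^{-2}}.$$

Next, take expectations in (4) and divide by $Z(A)$, noting that $Z(A\setminus S^+)/Z(A)=R[A,S]\le e^{|S|}$. By (6), the errors in (7) and the terms with $|S|>\log n$ contribute $o(n^{-2})$. This bounds $R-\mathcal FR$.

Finally, $y[A,S]$ has at most $B|S|$ factors. The Lipschitz constant is thus at most $\sum_sBs(2e)^sB^{-4s}\le\frac12$. □

The sum defining $\mathcal F$ is too large to enumerate. For a single random immersion, however, very few of the $c(S)$ are nonzero.

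**Algorithm 2** Compute $\mathrm{Est}_d(A,i)$

1. If $d=0$, return $1$. Otherwise draw a fresh immersion $\varphi$.
2. Join two blocks of $A$ that are bad in $A$ if they are adjacent or their images meet. Let $K$ be the component of $i$, with $K=\emptyset$ if $i$ is not bad.
3. Return
$$1-\sum_{i\in S\subseteq K,\ |S|\le\log n}c(S)\,\mathrm{Est}_{d-1}[A,S],$$
using an independent recursive call for every factor.

**Lemma 6.** *In expected polynomial time one can compute a number in $[2^{-n},1]$ that is within a factor $2$ of $Z(A)$ with probability at least $1-2^{-n^2}$. This number is $1$ when $A=\emptyset$.*

*Proof.* If $i\in S\subseteq A$ and $c(S)\ne0$, then $S\subseteq K$. Hence the array of means of $\mathrm{Est}_d$ is $\mathcal F^d\mathbf 1$. If $K\ne\emptyset$, then $\Psi(K)\ge1$, so (6) gives $P(|K|=s)\le B^{-4s}$.

A call makes at most $B|K|2^{|K|}$ direct recursive calls, and the mean of this number is less than $1/2$. Its own work is $2^{|K|}n^{O(1)}$. The total expected time is therefore polynomial, for every $d$.

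We claim that every $\mathrm{Est}_d(A,i)$ has $L^2$ norm at most $1+1/B$. Assume this for $d-1$. Given $\varphi$, the sum in step 3 has at most $2^{|K|}$ terms, each of $L^2$ norm at most $(2\log n)^{|K|}e^{|K|}$. Its unconditional second moment is thus at most
$$\sum_{s\ge1}B^{-4s}(4e\log n)^{2s}\le B^{-2},$$
which proves the claim.

Lemma 5 now shows that $\mathrm{Est}_n(A,i)$ estimates $R(A,i)$ with bias at most $2^{-n}+2n^{-2}$. Average $n^5$ copies and clip the result to $[1,2]$. By Chebyshev's inequality, the error exceeds $2n^{-3/2}$ with probability $O(n^{-2})$.

The number $1/Z(A)$ is a product of $|A|\le n$ ratios. Multiplying their estimates and inverting gives $(1+o(1))Z(A)$ with probability $1-o(1)$. Take the median of $O(n^2)$ repetitions. □

### 3.4. Comparing shapes

Algorithm 1 draws the shape uniformly, whereas $\pi$ weights it by $p_G(t)$. We show that these weights are nearly equal for thin shapes. The first step is to vary the graph while keeping the shape fixed.

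**Lemma 7.** *If $G,G'$ are good and $t$ is thin, then $p_G(t)=(1+O(B^{-3}))\,p_{G'}(t)$.*

*Proof.* Take $W=\emptyset$. We claim that for every block $i$,
$$\sum_{S\ni i,\ |S|\le\log n}e^{|S|}\,|\omega_G(S)-\omega_{G'}(S)|=O(B^{37}/n).\tag{8}$$
Given (8), Lemma 5 yields
$$\|R_G-R_{G'}\|_\infty\le\tfrac12\|R_G-R_{G'}\|_\infty+O(B^{37}/n).$$
Since $1/p_G(t)$ is a product of at most $k+1\le nB^{-40}$ ratios, the lemma follows.

To prove (8), let $S$ have $s$ blocks and $g$ groups.

*Case $g-1<s/4$.* In (5) we have $j\ge1$ and $\theta\le B^2/n$. In either graph, the sum of $e^s|\omega(S)|$ over these sets is at most
$$\sum_s s(2e)^sB^{5s}\rho^{s/4-1}B^2/n=O(B^{37}/n).$$

*Case $g-1\ge s/4$.* Let $H$ be the disjoint union of the hulls of the groups. It has at most $16LsB\le B^2$ nodes. Let $\psi$ consist of independent uniform immersions of these hulls. By Lemma 2, replacing $\varphi$ by $\psi$ changes probabilities by a factor $1\pm O(n^{-2})$.

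The value $c(S)$ depends only on the partition $\sigma$ of $H$ into fibres of $\psi$. It vanishes unless the image graph $H/\sigma$ is connected. Connectedness requires $g-1$ equalities joining the hulls into a tree, so it has probability at most
$$\tau=B^{4s}n^{-(g-1)}.$$

Suppose that $H/\sigma$ is a tree and that $\sigma$ is compatible with an immersion. The probability of $\sigma$ is the number of injective homomorphisms of $H/\sigma$, divided by the number of immersions of $H$. It therefore equals $p_G(H/\sigma)$ times a number independent of $G$. Lemma 2(a) gives $1-B^6/n\le p_G(H/\sigma)\le1$. Thus the probabilities of these partitions in $G$ and $G'$ differ by $O(\tau B^6/n)$ in total.

For the connected images containing a cycle, condition on one choice of the $g-1$ equalities. Then $\psi$ can be generated hull by hull, each hull after the first being uniform given the image of one node. Carry out this construction in $\mathbb T$, starting at $o$, and compose with an independent covering map $\Phi$. The result has the same law.

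The image in $\mathbb T$ is a subtree with at most $B^2$ nodes. A cycle can appear only if $\Phi$ is not injective on it, which has probability at most $B^6/n$. Connected images with a cycle therefore have total probability at most $\tau B^6/n$.

It follows that $|\omega_G(S)-\omega_{G'}(S)|=O((2s)^s\tau B^6/n)$. By the count in Lemma 4, this case contributes at most
$$O(B^6/n)\sum_{s\le\log n}s\,(16esB^5)^s\rho^{s/4}=O(B^6/n).$$
This proves (8). □

The *planted model* is the configuration model conditioned to contain $k$ specified pairs of half-edges forming a copy of $t$.

**Lemma 8.** *For a suitable $\gamma(r)>0$, the configuration model and the planted model are both good with probability $e^{-(r^2-1)/4}+o(1)$, uniformly over thin shapes.*

*Proof.* We couple the two models and check simplicity, (G2) and (G1) in turn.

*Simplicity.* Start with a configuration $G_0$ and insert the planted pairs one at a time. To insert a pair, match its two half-edges to each other, and match their former partners to each other. Each intermediate matching is uniform given the pairs inserted so far. The final graph $G_1$ has the planted law and differs from $G_0$ in $O(k)$ edges.

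Before an insertion, its two vertices lie in different components of the planted forest. Exploring their bounded neighbourhoods shows that, with probability $1-O(1/n)$, they are at distance greater than three and neither meets a loop or multiple edge. The insertion then neither creates nor destroys a loop or multiple edge. So with probability $1-O(k/n)$, the graphs $G_0,G_1$ are both simple or both not simple.

*Condition (G2).* Reveal the edges of $G_1$ along a non-backtracking walk of at most $L$ steps. The first cycle it closes must use an unplanted edge. The last such edge ends within planted distance $L$ of a vertex already visited. By thinness, there are at most $(L+1)B$ such endpoints.

The expected sum of the return probabilities over $d\le L$ is therefore $O(L^3B/n)=o(B^2/n)$. By Markov's inequality, (G2) holds with probability $1-o(1)$. The same argument applies to $G_0$.

*Condition (G1).* Friedman (2008) proved that, for each $\varepsilon>0$, with probability $1-o(1)$ all eigenvalues of a random $r$-regular graph except the first have modulus at most $2\sqrt{r-1}+\varepsilon$. This treats $G_0$.

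For $G_1$, consider a set of $s$ vertices on which the planted edges form $a$ components, isolated vertices included. There are at most $\binom na2^{rs}$ such sets. To span more than $5s/4$ edges, the set needs at least $a+s/4$ unplanted edges. For $s\le\delta n$ with $\delta$ small, this has probability at most $2^{rs}(2s/n)^{a+s/4}$. Summing over $a$ gives at most
$$\big(4^re^2(2s/n)^{1/4}\big)^s.$$
For a small $\delta=\delta(r)$, the sum over $s\le\delta n$ is $o(1)$. Hence, with probability $1-o(1)$, every set of $s\le\delta n$ vertices has at least $s/2$ outgoing edges.

For an $r$-regular graph with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, put
$$\kappa_+=\min_{0<|X|\le n/2}\frac{e(X,X^c)}{r|X|},\qquad \kappa_-=\min_{X,Y}\frac{2e(X)+2e(Y)+e(X\cup Y,(X\cup Y)^c)}{r|X\cup Y|},$$
where $X,Y$ are disjoint and not both empty. Cheeger's inequality (Hoory, Linial, and Wigderson 2006) and the inequality of Trevisan (2012) state that
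$$\kappa_+^2/2\le1-\lambda_2/r\le2\kappa_+,\qquad \kappa_-^2/2\le1+\lambda_n/r\le2\kappa_-.$$

When $G_0$ satisfies Friedman's bound, both of its constants are bounded away from zero. For sets larger than $\delta n$, passing to $G_1$ changes the quotients by $o(1)$. For smaller sets, the quotients in $G_1$ are at least $1/(2r)$. Thus $G_1$ satisfies (G1) for some $\gamma(r)>0$. □

**Proposition 1.** *Uniformly over good graphs and thin shapes, $p_G(t)=(1+o(1))\bar p$.*

*Proof.* In the configuration model, $p_G(t)$ is proportional to the number of copies of $t$, and all potential copies are equivalent under relabelling. Therefore
$$E[p_G(t)\mathbf 1\{G\text{ is good}\}]=\bar p\;P(\text{the planted model is good}).$$
By Lemma 8, the average of $p_G(t)$ over good graphs is $(1+o(1))\bar p$. By Lemma 7, each value is within a factor $1+o(1)$ of this average. □

### 3.5. Convergence speed

**Lemma 9.** *Let $G$ be good and $t$ thin. Condition on estimates satisfying $h/2\le\hat h\le2h$ at all levels $j\ge0$. Then each level has at most $5N$ particles in expectation, and $\operatorname{Var}(w^*)\le5(k+1)/N$.*

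*Proof.* A node of $t_j$ with a child outside $t_j$ is either $u_j$, or an ancestor at which the path to $u_j$ does not take the last child. At each such ancestor the size of the descendant subtree is at least halved. So there are at most $2\log n$ such nodes.

Every node outside $t_j$ and outside the blocks of $A_j$ is within distance $17L$ of one of them. Hence all but at most $2B\log n$ blocks lie in the union of $t_j$ and $A_j$. By Lemma 2, and by Lemma 5 with $W=\emptyset$,
$$\begin{aligned}\sum_{x\text{ of level }j}\mu(x)h(x)&\le(1+o(1))\,P\Big(\varphi\text{ is injective on }t_j\cup\bigcup A_j\Big)\\&\le(1+o(1))(1+B^{-2})^{2B\log n}p_G(t)\le2p_G(t).\end{aligned}$$
The expected population is thus at most $4Np_G(t)/\bar p\le5N$.

Let $f(x)=P(\varphi\text{ is injective}\mid\varphi|_{t_j}=x)$. Lemma 2 gives $f(x)\le2h(x)$, so $f/\hat h\le4$ at levels $j\ge0$. Let $V_j$ be the sum of $f/\hat h$ over the particles of level $j$. This is a martingale with $V_{-1}=Np_G(t)/\bar p$ and $V_k=F$.

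An unbiased rounding of a nonnegative number has variance at most its mean. Hence the conditional variance of $V_j$ is at most $4V_{j-1}$. Summing over the levels gives $\operatorname{Var}F\le4(k+1)Np_G(t)/\bar p\le5(k+1)N$. □

**Theorem 1.** *Fix $r\ge3$ and $b\ge1$. With probability tending to one as $n\to\infty$, a random $r$-regular graph has the following properties for all $1\le k\le n/(\log n)^{300}$. Each step of the chain takes expected time $n^{b+O(1)}$, and for every starting subtree $x$ and every $m\ge0$,*
$$\|M_x^m-\pi\|\le\left(\frac23\right)^m+n^{-b}.$$
*Moreover, $M_x^m\to\pi$ as $m\to\infty$.*

*Proof.* By Lemma 8, the graph is good with probability $1-o(1)$. By (2), Lemma 1, Markov's inequality and a union bound over $k$, with probability $1-o(1)$ it also satisfies
$$\frac1{|\mathcal T_k|}\sum_{t\text{ not thin}}\frac{p_G(t)}{\bar p}\le e^{-\log^2n}\tag{9}$$
for all $k$ in the range. Fix such a graph. Then (3) and Proposition 1 give $Ew^*=1+o(1)$.

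A thin shape has at most $(k+1)nr^k\le2^n$ partial copies. By Lemma 6, the hypothesis of Lemma 9 fails with probability at most $2^{n-n^2}$. Even then, the expected population per level is at most $N/\bar p\le2^nN$. So the expected total number of particles is $O(kN)$.

Each particle requests at most $n$ estimates, and the cost of an estimate is independent of whether it is requested. This proves the time bound.

Let $\beta=E[w^*\mathbf 1\{w^*>2\}]$. By (9), shapes that are not thin contribute at most $e^{-\log^2n}$ to $\beta$. By (3), inaccurate estimates contribute $O(2^{n-n^2})$. In all other cases, the conditional mean of $w^*$ is at most $5/4$. Since $w\le4(w-5/4)^2$ for $w\ge2$, Lemma 9 bounds the remaining contribution by $20(k+1)/N$. Thus $\beta=o(n^{-b})$.

Couple the chain from $(x,1)$ with a chain started from $\hat\pi$, using the same candidates and the same uniform acceptance variables $U$. The second chain starts with weight greater than $2$ with probability $\beta/Ew^*\le n^{-b}$.

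While both weights are at most $2$, both chains accept whenever $U\le w^*/2$. This includes every candidate with $w^*>2$, so the weights remain at most $2$ until the chains meet. At each step they meet with probability at least
$$E[(w^*/2)\wedge1]\ge\frac{Ew^*-\beta}2\ge\frac13.$$
The coupling inequality gives the stated bound.

For fixed $n$ the weights are bounded. Repeating the coupling with their maximum in place of $2$ proves that $M_x^m\to\pi$. □

**Corollary 1.** *For fixed $r\ge3$, with probability tending to one, the number of $k$-edge subtrees of a random $r$-regular graph is*
$$(1+o(1))\,\frac{nr}{k(k+1)}\binom{(r-1)(k+1)}{k-1}\prod_{j=1}^k\frac{r(n-j)}{rn-2j+1},$$
*uniformly for $1\le k\le n/(\log n)^{300}$.*

*Proof.* Sum (1) over $T$, and apply Lemma 1, Proposition 1 and (9). □

## 4. Conclusion

On a random regular graph of fixed degree $r\ge3$, with high probability, $O(\log n)$ steps of expected polynomial cost produce a $k$-edge subtree whose law is within any prescribed inverse polynomial of uniform, for all $k\le n/(\log n)^{300}$. The comparable ranges are $k=O(\sqrt{\log n})$ for the earlier independent sampler's bound and $k=O(\sqrt{n\log n})$ for rejection sampling.

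The result is asymptotic. The exponent $300$ and the degree of the running time have not been optimized, the estimates apply only for very large $n$, and we report no simulations. Subtrees with a linear number of edges remain outside the argument, because Lemma 4 needs a whole block to be unlikely to meet the rest of the tree.
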